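\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Coresets for Kernel Density Estimates\\ with an Unknown Bandwidth Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far a point set in $\R^d$ can be compressed before the bandwidth matrix of its kernel density estimate has been chosen. One subset must preserve the estimate within $L_\infty$ error $\eps$ for all Gaussian kernels of every size and orientation whose aspect ratio is at most $\kappa\in[1,\infty]$.

For constant $d$ we prove that the optimal size is $\Theta(\min\{\kappa^{(d-1)/2}/\eps,\ \eps^{-2d/(d+1)}\})$, with no logarithmic gap for any $\kappa$ or $\eps$. For every $d$ we prove that $O(d/\eps^2)$ random points suffice, although the kernels have $\Theta(d^2)$ parameters. This is optimal for every fixed $\kappa>1$ once $d\ge\eps^{-\Omega(1)}$.

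We also locate the transition between the two behaviors. Coresets of size $\mathrm{poly}(d,\log\frac1\eps)/\eps$ exist if and only if $\kappa=1+O(\sqrt{(\log d)/d})$. For $\kappa=1+d^{-\alpha}$ with $0<\alpha\le\frac12$, and $d$ in a wide intermediate range, the optimal size is $\eps^{-2/(1+2\alpha)+o(1)}$.
\end{abstract}

\section{Introduction}

A multivariate kernel density estimate (KDE) depends on a bandwidth matrix, which sets the size, shape and orientation of the bump placed on each data point~\cite{WJ95}. This matrix is seldom known at the outset. It is selected by comparing many candidates, or it is allowed to change with the location of the query.

Coresets replace a large data set by a small subset with almost the same KDE. Phillips and Tai~\cite{PT18} showed that for one Gaussian kernel the size can be $O(1/\eps^2)$ in every dimension, and close to $1/\eps$ in constant dimension. Later work gave size close to $1/\eps$ with only polynomial dependence on the dimension~\cite{PT20}. These guarantees concern a kernel that is fixed before the subset is built. If the bandwidth matrix changes, one has to return to the full data.

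This paper determines the cost of building the subset first. The overall size of the kernel turns out to be essentially free. Its shape has a cost that we compute up to constant factors in constant dimension. In high dimension, even a vanishing uncertainty about the shape changes the exponent of $1/\eps$.

\paragraph{Formal definitions.}
Throughout, $d\ge2$ and $0<\eps\le1/4$. For an invertible matrix $B$ and $x\in\R^d$ put
\[
G_{B,x}(p)=\exp(-\|B(p-x)\|^2).
\]
The average of $G_{B,x}$ over a finite set $P\subset\R^d$ is the KDE of $P$ at $x$, with bandwidth matrix proportional to $(B^{\mathsf T}B)^{-1}$. As in~\cite{PT18}, kernels are normalized to have peak value $1$. The \emph{aspect ratio} of $B$ is $\|B\|\,\|B^{-1}\|$, the ratio of the longest to the shortest axis of the kernel. Let $\G_\kappa$ consist of all $G_{B,x}$ with aspect ratio at most $\kappa$. Thus $\G_1$ contains the isotropic Gaussians of all bandwidths, and $\G_\infty$ contains all Gaussians.

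A nonempty $Q\subset P$ is an \emph{$\eps$-coreset for $\G_\kappa$} if
\[
\Big|\frac1{|P|}\sum_{p\in P}G(p)-\frac1{|Q|}\sum_{q\in Q}G(q)\Big|\le\eps\qquad\text{for all }G\in\G_\kappa .
\]
Let $N(d,\kappa,\eps)$ be the least number such that every finite $P\subset\R^d$ has such a coreset of at most that size. By averaging, the same $Q$ serves every kernel $k(\|B(p-x)\|)$ with aspect ratio at most $\kappa$ and profile $k(r)=\int e^{-tr^2}d\mu(t)$, where $\mu$ is a probability measure. This includes the Laplace, Mat\'ern and Cauchy kernels.

We write $a\lesssim b$ for $a=O(b)$. Hidden constants are absolute unless we say otherwise.

\paragraph{Relationship between discrepancy and coresets.}
The \emph{discrepancy} of a coloring $\chi:P\to\{-1,1\}$ for $\G_\kappa$ is $\sup_{G\in\G_\kappa}|\sum_p\chi(p)G(p)|$. We use the standard halving argument~\cite{Mat99} in the following form.

\begin{lemma}\label{lem:halve}
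Suppose that every $n$-point set has a coloring of discrepancy at most $\Delta(n)$, where $\Delta(n')\lesssim(n'/n)^{3/4}\Delta(n)$ for $n'\ge n$. Then for every $m\ge1$, every $P$ has an $O(\Delta(m)/m)$-coreset of size at most $m$.
\end{lemma}

\begin{proof}
If $\Delta(m)/m$ exceeds a small constant, any single point will do. Otherwise $\Delta(n)\le n/2$ for all $n>m$. The constant $1$ is a pointwise limit of members of $\G_\kappa$, so the two color classes of an $n$-point set differ in size by at most $\Delta(n)$. Passing to the smaller class therefore changes each average by at most $2\Delta(n)/(n-\Delta(n))\le4\Delta(n)/n$. Repeat until at most $m$ points remain. The errors add up to $O(\sum_{i\ge0}2^{-i/4}\Delta(m)/m)$.
\end{proof}

\subsection{Known Results on KDE Coresets}

Table~\ref{tbl} lists the bounds closest to ours. Its middle block records what existing methods imply for families of bandwidth matrices.

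\begin{table}[t]
\centering\small
\begin{tabular}{|r|c|l|}
\hline
Source & Coreset size & Kernels and dimension\\ \hline
\cite{PT18} & $O(1/\eps^2)$ & one Gaussian, any $d$\\
\cite{PT20} & $O(\eps^{-1}\sqrt{d\log(1/\eps)})$ & one Gaussian, any $d$\\
\cite{Tai22} & $O(1/\eps)$ & one Gaussian, constant $d$\\ \hline
via \cite{PT18,Nik17} & $O(\eps^{-1}\log^{d-1/2}(1/\eps))$ & all diagonal $B$, constant $d$\\
via \cite{MWW93} & $\eps^{-2d/(d+1)}\,\mathrm{polylog}(1/\eps)$ & $\G_\infty$, constant $d$\\
via \cite{JKPV11} & $O(d^2/\eps^2)$ & $\G_\infty$, any $d$\\ \hline
\textbf{New} & $\Theta(\min\{\kappa^{(d-1)/2}/\eps,\ \eps^{-2d/(d+1)}\})$ & $\G_\kappa$, any $\kappa$, constant $d$\\
\textbf{New} & $O(d/\eps^2)$ & $\G_\infty$, any $d$\\
\textbf{New} & $\Theta(d/\eps^2)$ & $\G_\kappa$, fixed $\kappa>1$, $d\ge\eps^{-\Omega(1)}$\\
\textbf{New} & $\eps^{-\max\{1,\,2/(1+2\alpha)\}+o(1)}$ & $\G_{1+d^{-\alpha}}$, $d$ as in Corollary~\ref{cor:phase}\\ \hline
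\end{tabular}
\caption{Worst-case sizes of $\eps$-coresets.\label{tbl}}
\end{table}

\paragraph{Halving approaches.}
Phillips~\cite{Phi13} colored the data along a short matching. Phillips and Tai~\cite{PT18} wrote a Gaussian as an average of indicators of axis-parallel boxes. Their argument does not need the coordinates to share a bandwidth, so it covers all diagonal $B$ at once. The discrepancy of boxes is now known to be $\Theta(\log^{d-1/2}n)$~\cite{Nik17,Wei26,Wen26}. For one kernel, better bounds come from balancing feature vectors~\cite{PT20,KL19,Tai22,BR23}. In constant dimension Tai~\cite{Tai22} obtained $O(1/\eps)$ for the Gaussian. Bozzai and Rothvoss~\cite{BR23} obtained $O(\eps^{-1}\sqrt{\log\log(1/\eps)})$ for the Laplace kernel and asked whether the last factor is needed; see also~\cite{Coh26}. For rotated kernels one can average over ellipsoids and use the dual shatter function bound of~\cite{MWW93}.

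\paragraph{Sampling bounds.}
Joshi et al.~\cite{JKPV11} bound the sample size by the VC dimension of the superlevel sets of the kernels. For $\G_\infty$ these are ellipsoids, whose VC dimension is $(d^2+3d)/2$~\cite{AI11}.

\paragraph{Iterative approaches.}
Kernel herding~\cite{CWS10,PT18} reaches size $O(1/\eps^2)$ in any dimension. It works in the Hilbert space of a single kernel. Our lower bounds show that no dimension-free bound exists for any $\kappa>1$.

\paragraph{Lower bounds.}
For one Gaussian kernel, $\Omega(\sqrt d/\eps)$ points are needed when $d\le1/\eps^2$~\cite{PT18,PT20}. We know of no earlier lower bound that uses uncertainty in the bandwidth matrix.

\subsection{Our Results}

The upper bounds are proved in Sections~\ref{sec:sample}--\ref{sec:high}. The lower bounds are in Section~\ref{sec:lb}, and they hold even if the points of $Q$ carry nonnegative weights summing to $1$.

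First, $N(d,\infty,\eps)=O(d/\eps^2)$, and a random sample achieves this. The bound is tight for every fixed $\kappa>1$ when $d\ge\eps^{-\Omega(1)}$. For $\kappa=\infty$ it is tight up to a factor $\log^3(1/\eps)$ as soon as $d\ge2\log_2(1/\eps)$.

Second, with constants depending only on $d$,
\[
N(d,\kappa,\eps)=\Theta\big(\min\{\kappa^{(d-1)/2}/\eps,\ \eps^{-2d/(d+1)}\}\big)\qquad\text{for all }1\le\kappa\le\infty .
\]
Nothing is assumed about the diameter of the data or the range of bandwidths. The main new tool is a rounding schedule on a quadtree that makes the errors of infinitely many scales sum geometrically. The case $\kappa=1$ extends Tai's theorem to all bandwidths at once, and so also removes the extra factor for the Laplace kernel.

Third, for nearly isotropic kernels in any dimension, the size is governed by
\begin{equation}\label{eq:Gamma}
\Gamma(d,u,\eps)=\max_{0\le j\le d}\ \min\Big\{\Big(\frac{u^j}{\eps}\Big)^2,\ \frac{u^j(d/j)^{j/2}}{\eps}\Big\},
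\end{equation}
where $(d/0)^0=1$. For all $d$, $\eps$ and $0<\eta\le1/25$ we prove
\[
\Gamma(d,\eta/50,\eps)\ \lesssim\ N(d,1+\eta,\eps)\ \lesssim\ d^{5/2}\log^2(d/\eps)\,\Gamma(d,25\eta,\eps).
\]
This gives the threshold and the exponents stated in the abstract. It does not give the exact exponent when $\kappa$ is constant and $d=\Theta(\log(1/\eps))$, nor the exact dependence on $d$ at $\kappa=1$.

\section{Analysis of Random Sampling for All Bandwidth Matrices}\label{sec:sample}

Counting parameters suggests that $d^2/\eps^2$ samples are needed. To avoid this, we find one radial profile that is an average of slabs for every $B$. Other profiles are then reached by contraction. The argument covers the Gaussian, Laplace, triangle and Epanechnikov kernels.

\begin{theorem}\label{thm:sample}
Let $k:[0,\infty)\to\R$ be Lipschitz, with $k(r)\to0$ as $r\to\infty$ and $|k'(r)|\le L(1+r)^{-2}$ almost everywhere. If $Q$ is a uniformly random $m$-subset of $P$, then
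\[
\E\sup_{B,x}\Big|\frac1{|P|}\sum_{p\in P}k(\|B(p-x)\|)-\frac1m\sum_{q\in Q}k(\|B(q-x)\|)\Big|\lesssim L\sqrt{d/m}.
\]
In particular $N(d,\infty,\eps)\lesssim d/\eps^2$.
\end{theorem}

\begin{proof}
Let $v(r)=\E e^{-r|g|}$ for a standard normal $g$. If $\xi$ is a standard normal vector and $\tau$ is an independent exponential variable of mean $1$, then
\[
v(\|B(p-x)\|)=\Pr\big[\,|\langle\xi,B(p-x)\rangle|\le\tau\,\big].
\]
As a function of $p$, this is an average of indicators of slabs. Each such indicator is a difference of two halfspace indicators. Halfspaces have VC dimension $d+1$, so their Rademacher average on any $m$ points is $O(\sqrt{d/m})$ by Dudley's entropy bound~\cite{LT91}. The same bound therefore holds for the class $\{v(\|B(\cdot-x)\|)\}_{B,x}$.

The function $v$ decreases from $1$ to $0$, and $-v'(r)=\E|g|e^{-r|g|}\gtrsim(1+r)^{-2}$. Hence $k=\psi\circ v$, where $\psi$ is $O(L)$-Lipschitz and $\psi(0)=0$. By the contraction principle~\cite[Theorem 4.12]{LT91}, the class $\{k(\|B(\cdot-x)\|)\}_{B,x}$ has Rademacher average $O(L\sqrt{d/m})$. Symmetrization proves the claim for sampling with replacement. Sampling without replacement does not increase the expectation of a convex function of the sample sum (Hoeffding; see~\cite{GN10} for the vector case).
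\end{proof}

\section{Constant Dimension: Coresets from Local Halfspace Discrepancy}\label{sec:const}

In this section constants may depend on $d$. Put $\beta=\frac12-\frac1{2d}\ge\frac14$ and $r=2d$. For $y\in\R^P$ and $V\subset\R^d$ let
\[
\|y\|_V=\max_{\text{halfspaces }h}\Big|\sum_{p\in P\cap V\cap h}y_p\Big|.
\]

\paragraph{Ridge functions.}
Call a smooth $\varphi:\R\to\R$ \emph{admissible} if $\varphi(-\infty)=0$, $\|\varphi'\|_1\le1$ and $\|\varphi^{(r+1)}\|_1\le1$. A \emph{ridge function of slope at most $s$} is a function $f(p)=\varphi(\langle u,p\rangle+b)$ with $\varphi$ admissible and $\|u\|\le s$. Since $\varphi(t)=\int\varphi'(c)\one[t\ge c]\,dc$, every ridge function satisfies $|f|\le1$ and
\begin{equation}\label{eq:ridge}
\Big|\sum_{p\in P\cap V}y_pf(p)\Big|\le\|y\|_V .
\end{equation}

Where~\cite{PT18} decomposes a Gaussian into boxes, we decompose it into ridge functions. This is the classical Radon inversion formula. Barron~\cite{Bar93} used halfspace representations of this kind in approximation theory.

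\begin{lemma}\label{lem:radon}
There is an integer $s=s(d)$ with the following property. Let $F$ be a real Schwartz function with $|\partial^\alpha F(w)|\le A(1+\|w\|)^{-s}$ for all $|\alpha|\le s$. Then $F(w)=O(A)\cdot\E_\theta\,\varphi_\theta(\langle\theta,w\rangle)$, where $\theta$ is uniform on the unit sphere, each $\varphi_\theta$ is admissible, and the factor $O(A)$ is a constant.
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives $F(w)=\int_{S^{d-1}}\phi_\theta(\langle\theta,w\rangle)\,d\theta$, where $\phi_\theta$ is the real function with $\hat\phi_\theta(\rho)=\frac12|\rho|^{d-1}\hat F(\rho\theta)$. It vanishes at infinity by the Riemann--Lebesgue lemma. For $s$ large, $\rho\hat\phi_\theta$ and $\rho^{r+1}\hat\phi_\theta$ have norm $O(A)$ in the Sobolev space $H^1(\R)$. Now apply $\|g\|_1\lesssim\|(1+|t|)g\|_2\lesssim\|\hat g\|_{H^1}$ to $\phi_\theta'$ and $\phi_\theta^{(r+1)}$, and normalize.
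\end{proof}

Take $F(w)=e^{-\|w\|^2}$ and $w=B(p-x)$. By~\eqref{eq:ridge}, the discrepancy of any coloring $\chi$ for $\G_\infty$ is $O(\|\chi\|_{\R^d})$. Matou\v sek~\cite{Mat95} proved that every $n$-point set has a coloring with $\|\chi\|_{\R^d}\lesssim n^\beta$. Lemma~\ref{lem:halve} gives
\begin{equation}\label{eq:cap}
N(d,\infty,\eps)\lesssim\eps^{-2d/(d+1)}.
\end{equation}

For finite $\kappa$ we need a bound independent of $n$. The idea is that a dyadic cube never has to hold more than about $\kappa^d$ uncolored points. Any surplus can be colored while all moments of degree up to about $\kappa$ are preserved, and kernels much larger than the cube barely notice such a change. The difficulty lies with kernels much smaller than the cube, since their few uncolored points could be disturbed again at each of the larger scales. We therefore let the capacity of each cube decay slowly over time.

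\paragraph{One round.}
For a fractional coloring $z\in[-1,1]^P$, call $p$ \emph{alive} if $|z_p|<1$. We use two published results.

The first is the partial coloring theorem of Lovett and Meka~\cite{LM15}. Let $z\in[-1,1]^n$, and let vectors $v_i$ and thresholds $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le n/16$. Then there is $y$ with $|\langle y,v_i\rangle|\le c_i\|v_i\|$ for all $i$, such that $z+y\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$. (Their statement has an arbitrarily small slack, which compactness removes.) We call $e^{-c_i^2/16}$ the \emph{cost} of the $i$th constraint.

The second is Haussler's packing lemma~\cite[Section 5.3]{Mat99}. A family of subsets cut by halfspaces from $n$ points of $\R^d$, with pairwise symmetric differences larger than $2^{-i}n$, has at most $C_12^{id}$ members.

\beg{lemma}\label{lem:round}
Let $W$ be a dyadic cube of side $S$ containing $n\ge32(r+3)^d$ alive points. There is $y$, supported on these points, such that $z+y\in[-1,1]^P$, at most $n/2$ of them remain alive, and the following hold.
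\begin{enumerate}
\item[(a)] If $V\subset W$ is a dyadic cube of side $2^{-k}S$ with $n_V$ alive points, then $\|y\|_V\lesssim(k+1)^2n_V^\beta$.
\item[(b)] If $f$ is a ridge function of slope at most $s$, then $|\sum_py_pf(p)|\lesssim n^\beta\min\{1,(sS/n^{1/d})^r\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=\lfloor(n/32)^{1/d}\rfloor-1>r$. Using threshold $0$, require $y$ to annihilate all monomials of degree at most $D$. This costs at most $(D+1)^d\le n/32$.

Give each cube $V$ of depth $k$ the budget $\tau n_V$, where $\tau=1/(64(k+1)^2)$. These budgets sum to less than $n/32$. We spend each on the chaining of~\cite{Mat95}. If $\tau n_V<2C_1$ we impose nothing, since $\|y\|_V\le2n_V$ already gives (a).

Otherwise let $i_0\ge0$ be the largest integer with $C_12^{i_0d}\le\tau n_V/2$. Let $\mathcal F_i$ be a maximal family of halfspace subsets of the alive points of $V$ with pairwise symmetric differences larger than $2^{-i}n_V$. We stop at the first $i$ with $2^{-i}n_V<1$, for which $\mathcal F_i$ contains all halfspace subsets. Give the indicators of the members of $\mathcal F_{i_0}$ threshold $0$. For $l\ge1$ and $T\in\mathcal F_{i_0+l}$, choose $T'\in\mathcal F_{i_0+l-1}$ with $|T\triangle T'|\le2^{1-i_0-l}n_V$, and give $\one_T-\one_{T'}$ threshold $\sqrt{32dl}$. The total cost is at most $\frac12\tau n_V(1+\sum_{l\ge1}2^{dl}e^{-2dl})\le\tau n_V$.

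The partial coloring theorem now provides $y$. Telescoping along the chains gives
\[
\|y\|_V\le\sum_{l\ge1}\sqrt{32dl\cdot2^{1-i_0-l}n_V}\lesssim\sqrt{2^{-i_0}n_V}\lesssim\tau^{-1/(2d)}n_V^\beta ,
\]
which proves (a).

The first bound in (b) follows from~\eqref{eq:ridge} and (a) with $V=W$. For the second, write $f(p)=\varphi(\langle u,p\rangle+b)$. On $W$ the argument of $\varphi$ lies in an interval $I$ of length at most $\sqrt d\,sS$. Jackson's theorem in $L_1$~\cite[Chapter 7]{DL93} gives a polynomial $\pi$ of degree at most $D$ with
\[
\|\varphi'-\pi'\|_{L_1(I)}\lesssim(|I|/D)^r\|\varphi^{(r+1)}\|_1 .
\]
Choose its constant term so that $\pi=\varphi$ at the left end of $I$. The vector $y$ annihilates $\pi(\langle u,\cdot\rangle+b)$. Applying the argument for~\eqref{eq:ridge} to $\varphi-\pi$ on $I$ gives $|\sum_py_pf(p)|\lesssim(|I|/D)^r\|y\|_W$. Finally, $D\gtrsim n^{1/d}$.
\end{proof}

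\paragraph{The schedule.}
Let $M=C_2\kappa^d$, with $C_2$ so large that $M^{1/4}\ge32(r+3)^d$. Define the capacities $m_j=M2^{-j/4}$, and let $J$ be the largest integer with $m_J\ge M^{1/4}$. Translate $P$ into the positive orthant, start from $z=0$, and run the following phase for each integer $\ell$ in increasing order.
\begin{quote}
\textbf{Phase $\ell$.} For $j=0,\dots,J$ and for each dyadic cube $W$ of side $2^{\ell-j}$: while $W$ has more than $m_j$ alive points, apply Lemma~\ref{lem:round} to $W$ and replace $z$ by $z+y$. Call each such step a \emph{$(W,j)$-round}.
\end{quote}
Nothing happens when $\ell$ is very negative. When $\ell$ is large, one cube of side $2^{\ell-J}$ contains $P$, so at most $m_J$ points survive. Round these arbitrarily, and let $\chi$ be the resulting coloring.

After phase $\ell$, each cube of side $2^{\ell-j}$ has at most $m_j$ alive points. Apply this to phase $\ell-1$, and use $m_{j-1}\le2m_j$ for $j\ge1$ and a split into $2^d$ children for $j=0$. We obtain, for $0\le j\le J$:
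\begin{equation}\label{eq:inv}
\text{throughout phase $\ell$, each cube of side $2^{\ell-j}$ has at most $2^dm_j$ alive points.}
\end{equation}
In particular there are at most $d$ rounds for each pair $(W,j)$.

\begin{lemma}\label{lem:cube}
Let $V$ be a dyadic cube of side $R$, and let $f$ be a ridge function of slope at most $2\kappa/R$. Then $|\sum_{p\in P\cap V}\chi(p)f(p)|\lesssim M^\beta$.
\end{lemma}

\begin{proof}
Write $R=2^v$. We divide the changes made to $z$ inside $V$ into three groups.

\emph{Changes after phase $v+J$, and the final rounding.} Together these involve at most $m_J$ points of $V$. They contribute at most $2m_J\lesssim M^{1/4}\le M^\beta$.

\emph{Rounds on cubes $W\supsetneq V$ up to phase $v+J$.} These occur in phases $v+i$ with $1\le i\le J$. In phase $v+i$ there are at most $di$ of them. In each, $V$ has depth at most $i$ in $W$, and $V$ has $O(m_i)$ alive points by~\eqref{eq:inv}. By~\eqref{eq:ridge} and Lemma~\ref{lem:round}(a), the group contributes
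\[
O\Big(\sum_{i\ge1}(i+1)^3m_i^\beta\Big)=O(M^\beta).
\]

\emph{Rounds on cubes $W\subset V$.} Consider a $(W,j)$-round in which $W$ has side $2^{-k}R$. It involves $\Theta(m_j)$ alive points, and $m_j^{1/d}\ge\kappa2^{-j/(4d)}$. By Lemma~\ref{lem:round}(b) and $\beta\ge1/4$, it contributes at most a constant times
\begin{equation}\label{eq:one}
M^\beta\,2^{-j/16}\min\{1,\,2^{-r(k-j/(4d))}\}.
\end{equation}
It remains to count these rounds for each pair $(k,j)$.

If $k>j$, we use that $V$ has $2^{kd}$ subcubes of depth $k$. Here $r(k-j/(4d))\ge7dk/4$, so the total is at most a constant times $M^\beta\sum_{j,k}2^{-j/16}2^{-3dk/4}\lesssim M^\beta$.

If $k\le j$, the rounds take place in phase $v+(j-k)$. By~\eqref{eq:inv}, $V$ starts this phase with at most $2^dm_{j-k}$ alive points. Each $W$ that undergoes a $(W,j)$-round starts it with more than $m_j$. So there are only $O(2^{k/4})$ such cubes $W$. Multiplying~\eqref{eq:one} by $2^{k/4}$ and summing over $k$ gives $O(M^\beta2^{-j/16}2^{j/(16d)})$. Since $d\ge2$, the sum over $j$ is $O(M^\beta)$.
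\end{proof}

\begin{theorem}\label{thm:const}
For $\kappa<\infty$, every finite $P\subset\R^d$ has a coloring of discrepancy $O(\kappa^{(d-1)/2})$ for $\G_\kappa$. Hence $N(d,\kappa,\eps)\lesssim\min\{\kappa^{(d-1)/2}/\eps,\ \eps^{-2d/(d+1)}\}$.
\end{theorem}

\begin{proof}
Given $G_{B,x}\in\G_\kappa$, let $R$ be the power of two with $R/2<\|B^{-1}\|\le R$. Then $\|B\|\le2\kappa/R$. Fix a smooth $\psi$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. For a dyadic cube $V$ with side $R$ and center $c_V$, put
\[
F_V(w)=e^{-\|w\|^2}\,\psi\big((B^{-1}w+x-c_V)/R\big).
\]
Then $G_{B,x}(p)=F_V(B(p-x))$ for $p\in V$. The derivatives of the second factor are bounded because $\|B^{-1}\|\le R$, and on its support $\|w\|\ge\|c_V-x\|/R-\sqrt d$. So Lemma~\ref{lem:radon} applies to $F_V$ with $A\lesssim e^{-\|c_V-x\|/R}$.

The resulting ridge functions $\varphi_\theta(\langle B^{\mathsf T}\theta,p-x\rangle)$ have slope at most $2\kappa/R$. By Lemma~\ref{lem:cube},
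\[
\Big|\sum_{p\in P}\chi(p)G_{B,x}(p)\Big|\lesssim M^\beta\sum_Ve^{-\|c_V-x\|/R}\lesssim\kappa^{(d-1)/2}.
\]
Lemma~\ref{lem:halve} and~\eqref{eq:cap} give the bound on $N$.
\end{proof}

\section{High Dimension: Coresets for Nearly Isotropic Kernels}\label{sec:high}

Constants are again absolute. Following~\cite{PT20}, we balance the feature vectors of an isotropic Gaussian. An anisotropic kernel can have exponentially large norm in that feature space, but most of this norm belongs to terms that are uniformly tiny. We separate the two parts by a Taylor expansion.

Let $\mathcal H_h$ be the reproducing kernel Hilbert space of $e^{-\|p-q\|^2/h^2}$, with feature map $\phi_h$. Let $b_j=\binom{d+j-1}{j}$ be the number of multi-indices of order $j$.

\begin{lemma}\label{lem:split}
Let $0<t<1$ and suppose $I\preceq h^2B^{\mathsf T}B\preceq(1+t)I$. For every $n\ge1$ we can write $G_{B,x}=f_1+f_2$ with
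\[
\|f_1\|_{\mathcal H_h}+\sqrt n\,\|f_2\|_\infty\le\Phi:=\sum_{j\ge0}t^j\sqrt{\min\{n,b_j\}} .
\]
\end{lemma}

\begin{proof}
After translating, rotating and scaling, we may assume that $x=0$, $h=1$ and $B^{\mathsf T}B=I+\mathrm{diag}(a)$ with $a\in[0,t]^d$. Then $G_{B,0}=\sum_j(-1)^jg_j$, where
\[
g_j(p)=e^{-\|p\|^2}\frac{(\sum_ia_ip_i^2)^j}{j!}=e^{-\|p\|^2}\sum_{|\alpha|=j}\frac{a^\alpha p^{2\alpha}}{\alpha!}.
\]
The first expression gives $\|g_j\|_\infty\le t^j$. Expanding $e^{2\langle p,q\rangle}$ shows that the functions $\sqrt{2^{|\alpha|}/\alpha!}\;p^\alpha e^{-\|p\|^2}$ are the coordinates of a feature map. So the second expression gives
\[
\|g_j\|_{\mathcal H_1}^2\le\sum_{|\alpha|=j}a^{2\alpha}\frac{(2\alpha)!}{4^j(\alpha!)^2}\le t^{2j}b_j .
\]
Put the terms with $b_j\le n$ into $f_1$ and the others into $f_2$.
\end{proof}

We use the Gram--Schmidt walk~\cite{BDGL19}. Given finitely many vectors $v_e$ of norm at most $\rho$ in a Hilbert space, it produces random signs $s_e$ such that $\langle\sum_es_ev_e,w\rangle$ is subgaussian with parameter $O(\rho\|w\|)$ for every $w$.

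\begin{lemma}\label{lem:highdisc}
Let $0<\eta\le1/25$. Every set of $n\ge2$ points has a coloring of discrepancy $O(d^{5/4}\,\Psi(n)\log n)$ for $\G_{1+\eta}$, where
\[
\Psi(n)=\max_{0\le j\le d}(25\eta)^j\sqrt{\min\{n,(d/j)^j\}} .
\]
\end{lemma}

\begin{proof}
For $\eta\le1/(25\sqrt d)$ we have $\Psi(n)=1$, so we may assume $\eta\ge1/(25\sqrt d)$. Put $t=5\eta$, and call the integer powers of $1+\eta$ \emph{scales}. Since $(1+\eta)^4\le1+t$, each $G\in\G_{1+\eta}$ satisfies the hypothesis of Lemma~\ref{lem:split} at some scale $h$. Such a $G$ is $(2/h)$-Lipschitz and is at most $e^{-\|p-x\|^2/h^2}$.

Repeatedly remove a closest pair from the point set until at most one point is left. The points of each pair $e=(p,q)$ will get the colors $s_e$ and $-s_e$. A leftover point gets either color. Call $e$ \emph{active} at scale $h$ if $h/n\le\|p-q\|\le hn$. Each pair is active at no more than $T=O(\sqrt d\log n)$ scales.

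For a kernel $G$ at scale $h$, the inactive points contribute $O(1)$ whatever the signs are. Indeed, the short pairs contribute at most $1$ by the Lipschitz bound. When the first long pair is removed, all remaining points are more than $hn$ apart. At most one of them is within $hn/2$ of $x$, so together they contribute at most $1+ne^{-n^2/4}$. It remains to bound
\[
Z(G)=\sum_{e=(p,q)\text{ active at }h}s_e\,(G(p)-G(q)).
\]

Let $v_e$ be the direct sum of the standard basis vector indexed by $e$ and of the vectors $\phi_h(p)-\phi_h(q)\in\mathcal H_h$, over the scales $h$ at which $e$ is active. Then $\|v_e\|^2\le1+2T$. Choose the signs by the Gram--Schmidt walk. Using Lemma~\ref{lem:split}, let $w_G$ have component $f_1$ in $\mathcal H_h$, coordinate $f_2(p)-f_2(q)$ at each pair active at $h$, and zeros elsewhere. Then $Z(G)=\langle\sum_es_ev_e,w_G\rangle$ and $\|w_G\|\le2\Phi$. So $Z(G)$ is subgaussian with parameter $O(\sqrt T\Phi)$.

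At most $nT$ scales have an active pair. At such a scale, a center farther than $hn$ from all the points gives $|Z(G)|\le ne^{-n^2}$. Round every other center to an $(h/n)$-net. Round $h^2B^{\mathsf T}B$ to a $(1/n)$-net, in operator norm, of $\{A:I\preceq A\preceq(1+t)I\}$. This changes $G$ by $O(1/n)$ everywhere, and leaves $\exp(O(d^2\log n))$ kernels in total. By a union bound, some choice of signs has discrepancy
\[
O\big(d\sqrt{T\log n}\;\Phi\big)=O(d^{5/4}\,\Phi\log n).
\]

Finally, $b_j\le(2ed/j)^j$ for $j\le d$, so the $j$th term of $\Phi$ is at most $2^{-j}\Psi(n)$. For $j>d$ we have $b_j\le4^j$, so the term is at most $2^{-j}$. Hence $\Phi\le2\Psi(n)$.
\end{proof}

\begin{theorem}\label{thm:high}
For $0<\eta\le1/25$ we have $N(d,1+\eta,\eps)\lesssim d^{5/2}\log^2(d/\eps)\,\Gamma(d,25\eta,\eps)$.
\end{theorem}

\begin{proof}
The function $\Psi(n)/\sqrt n$ is nonincreasing, so Lemma~\ref{lem:halve} applies. It gives a coreset of size at most $m$ with error $O(d^{5/4}\Psi(m)\log(2m)/m)$. Let $m=\lceil\Lambda^2\,\Gamma(d,25\eta,\eps)\rceil$ with $\Lambda\ge1$. Comparing with~\eqref{eq:Gamma} for each $j$ shows that $\Psi(m)/m\le\eps/\Lambda$. Since $\Gamma(d,25\eta,\eps)\le\eps^{-2}$, it suffices to take $\Lambda$ to be a large constant times $d^{5/4}\log(d/\eps)$.
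\end{proof}

\section{Lower Bounds for an Unknown Bandwidth Matrix}\label{sec:lb}

Here the points of $Q\subset P$ may carry any nonnegative weights that sum to $1$. Let $\sigma\in\R^P$ be the difference between these weights and the uniform weights on $P$, and write $\sigma(f)=\sum_p\sigma_pf(p)$. Each omitted point has $|\sigma_p|=1/|P|$. A \emph{test function} is a function $cG$ with $0<c\le1$ and $G\in\G_\kappa$. An $\eps$-coreset satisfies $|\sigma(f)|\le\eps$ for every test function.

We begin with two ways of turning an inequality for $\sigma$ into a lower bound. The first uses distant copies of one configuration, as in~\cite{PT20}.

\begin{lemma}\label{lem:copies}
Let $X\subset\R^d$ be finite, and let $\mathcal T$ be a family of test functions that tend to $0$ at infinity uniformly. If $\sup_{f\in\mathcal T}|\sigma(f)|\ge\lambda\|\sigma\|_2$ for all $\sigma\in\R^X$, then
\[
N(d,\kappa,\eps)\gtrsim Y:=\min\{(\lambda/\eps)^2,\ \lambda\sqrt{|X|}/\eps\}.
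\]
\end{lemma}

\begin{proof}
We may assume that $n=\lfloor Y/8\rfloor\ge1$. Let $g=\min\{n,|X|\}$, and let $P$ consist of $\lfloor n/g\rfloor$ translates of a $g$-point subset of $X$. Then $n/2\le|P|\le n$. If $|Q|\le|P|/2$, some translate has at least $g/2$ omitted points. On the restriction of $\sigma$ to that translate, the supremum over the translated family $\mathcal T$ is at least $\lambda\sqrt{g/2}/n\ge2\eps$. Since $\|\sigma\|_1\le2$, the other translates contribute at most $\eps/2$ if they are far enough apart. So $Q$ is not an $\eps$-coreset.
\end{proof}

Taking $X$ to be one point gives the familiar bound $N(d,1,\eps)\gtrsim1/\eps$.

\begin{lemma}\label{lem:groups}
Let $P$ consist of $m$ groups of $g$ points, and let $\sigma^i$ be the restriction of $\sigma$ to the $i$th group. Suppose that $\sup_{G\in\G_\kappa}|\sigma(G)|\ge\lambda\sum_i\|\sigma^i\|_2$ for all $\sigma$. If $\eps<\lambda/\sqrt{8g}$, then $N(d,\kappa,\eps)>mg/4$.
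\end{lemma}

\begin{proof}
If $|Q|\le mg/4$, then at least $m/2$ groups have at least $g/2$ omitted points. Hence $\sum_i\|\sigma^i\|_2\ge\frac m2\cdot\frac{\sqrt{g/2}}{mg}=1/\sqrt{8g}$.
\end{proof}

\paragraph{Construction in constant dimension.}
We probe a grid with thin plates in all directions. The analysis follows the Fourier averaging method of geometric discrepancy, due to Beck; see~\cite[Chapter 7]{Mat99}.

\begin{lemma}\label{lem:lbconst}
With a constant depending on $d$, $N(d,\kappa,\eps)\gtrsim\min\{\kappa^{(d-1)/2}/\eps,\ \eps^{-2d/(d+1)}\}$.
\end{lemma}

\begin{proof}
For $\kappa<2$ the bound $\Omega(1/\eps)$ suffices. Otherwise let $q=\lfloor\min\{\kappa/2,\eps^{-2/(d+1)}\}\rfloor$ and $X=\{1,\dots,q\}^d$. For a unit vector $\theta$ and $c\in\R$ put
\[
f_{\theta,c}(p)=\exp\big(-(\langle\theta,p\rangle-c)^2-\|p\|^2/q^2\big).
\]
These are test functions, since their aspect ratio is $\sqrt{1+q^2}\le\kappa$. They decay uniformly.

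Given $\sigma\in\R^X$, let $\nu_p=\sigma_pe^{-\|p\|^2/q^2}$, so that $\|\nu\|_2\ge e^{-d}\|\sigma\|_2$. Put $\hat\nu(\xi)=\sum_p\nu_pe^{-2\pi i\langle\xi,p\rangle}$. The Fourier transform of $c\mapsto\sigma(f_{\theta,c})$ at $\rho$ is $\sqrt\pi e^{-\pi^2\rho^2}\hat\nu(\rho\theta)$. By Plancherel's theorem and polar coordinates,
\[
\int_{S^{d-1}}\int_\R\sigma(f_{\theta,c})^2\,dc\,d\theta=2\pi\int_{\R^d}\frac{e^{-2\pi^2\|\xi\|^2}}{\|\xi\|^{d-1}}|\hat\nu(\xi)|^2d\xi\gtrsim\int_{[0,1]^d}|\hat\nu|^2=\|\nu\|_2^2 .
\]
We have $|\langle\theta,p\rangle|\le\sqrt d\,q$ on $X$, and $\|\nu\|_1^2\le q^d\|\nu\|_2^2$. So the range $|c|>(\sqrt d+T)q$ contributes $O(q^de^{-T^2q^2}\|\nu\|_2^2)$. For a large $T=T(d)$ this is less than half of the lower bound. Therefore $\sup_{\theta,c}|\sigma(f_{\theta,c})|\gtrsim\|\sigma\|_2/\sqrt q$.

Lemma~\ref{lem:copies} gives $N\gtrsim\min\{1/(q\eps^2),\ q^{(d-1)/2}/\eps\}$. By the choice of $q$, the second entry is the smaller one and has the claimed order.
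\end{proof}

\paragraph{Constructions in high dimension.}
The next construction needs only diagonal matrices with two distinct entries. Its analysis is the mixed-norm estimate for multilinear forms that goes back to Littlewood and to Bohnenblust and Hille~\cite{BH31}.

\begin{lemma}\label{lem:lbhigh}
Let $0<\eta\le1$. Then $N(d,1+\eta,\eps)\gtrsim\Gamma(d,\eta/50,\eps)$. Moreover, for each $\gamma>0$ there is $c=c(\eta,\gamma)>0$ such that $N(d,1+\eta,\eps)\ge cd/\eps^2$ whenever $\eps\le c$ and $d\ge\eps^{-\gamma}$.
\end{lemma}

\begin{proof}
Fix $1\le j\le d$ and let $m=\lfloor d/j\rfloor$. Let $X\subset\R^{jm}\subset\R^d$ consist of the $m^j$ concatenations $(e_{i_1},\dots,e_{i_j})$ of standard basis vectors of $\R^m$. Group these points by the value of $i_1$. Let $\mathcal T$ consist of the kernels $G_{B,0}$ for which $B^{\mathsf T}B$ is diagonal with entries in $\{1,1+\eta\}$. On $X$ they are exactly the functions $e^{-j}\prod_ly_l(i_l)$ with $y_l\in\{1,e^{-\eta}\}^m$.

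Each $s\in\{-1,1\}^m$ equals $(y-y')/(1-e^{-\eta})$ for two such vectors $y,y'$, and $1-e^{-\eta}\ge\eta/2$. Expanding the product, we get for all sign vectors $s_1,\dots,s_j$
\[
\Big|\sum_{i_1,\dots,i_j}\sigma_{i_1\dots i_j}\prod_ls_l(i_l)\Big|\le(4e/\eta)^j\max_{G\in\mathcal T}|\sigma(G)|.
\]
Choose $s_2,\dots,s_j$ uniformly at random, and let $Z_i$ be the coefficient of $s_1(i)$ on the left. It is a polynomial of degree $j-1$ in independent signs, with $\E Z_i^2=\|\sigma^i\|_2^2$. Bonami's inequality $\E Z_i^4\le9^{j-1}(\E Z_i^2)^2$~\cite[Chapter 9]{OD14} and H\"older's inequality give $\E|Z_i|\ge3^{-j}\|\sigma^i\|_2$. Taking $s_1(i)$ to be the sign of $Z_i$, we obtain
\begin{equation}\label{eq:mixed}
\max_{G\in\mathcal T}|\sigma(G)|\ge\lambda\sum_i\|\sigma^i\|_2\ge\lambda\|\sigma\|_2,\qquad\lambda=(\eta/33)^j .
\end{equation}
Since $|X|\ge(d/(2j))^j$ and $33\sqrt2<50$, Lemma~\ref{lem:copies} yields the $j$th term of $\Gamma(d,\eta/50,\eps)$. The term $j=0$ is $1/\eps$.

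For the second claim take $j=\lceil2/\gamma\rceil+2$ and $g=\lfloor\lambda^2/(16\eps^2)\rfloor$. For small $\eps$ we have $j\le d$ and $1\le g\le m^{j-1}$. Keep $g$ points from each group, and apply Lemma~\ref{lem:groups} with~\eqref{eq:mixed}.
\end{proof}

With unrestricted aspect ratio, logarithmic dimension is already enough.

\begin{lemma}\label{lem:lblog}
If $\eps\le1/6$ and $d\ge2\log_2(1/\eps)$, then $N(d,\infty,\eps)\gtrsim d/(\eps^2\log^3(1/\eps))$.
\end{lemma}

\begin{proof}
Let $k\ge0$ be the largest integer with $8\cdot2^k(k+2)^2\eps^2<1$. Then $k+1\le2\log_2(1/\eps)\le d$ and $2^k\gtrsim\eps^{-2}/\log^2(1/\eps)$. Form $m=\lfloor d/(k+1)\rfloor$ blocks of $k+1$ coordinates. The $i$th group of $P$ consists of the points that equal $(1,b)$ on the $i$th block, for $b\in\{0,1\}^k$, and vanish elsewhere.

By Parseval's identity, some parity function of $b$ has inner product at least $\|\sigma^i\|_2$ in absolute value with $\sigma^i$. The first coordinate of the block lets us choose its sign. So there is $u\in\{0,1\}^d$ with
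\[
\sum_p\sigma_p(-1)^{\langle u,p\rangle}\ge\sum_i\|\sigma^i\|_2 .
\]
On $P$, the function $(-1)^{\langle u,p\rangle}$ is a signed sum of the $k+2$ indicators $\one[\langle u,p\rangle=c]$ with $0\le c\le k+1$. Each is the limit as $t\to\infty$ of the test functions $\exp(-t(\langle u,p\rangle-c)^2-\|p\|^2/t)$. Apply Lemma~\ref{lem:groups} with $\lambda=1/(k+2)$ and $g=2^k$.
\end{proof}

\paragraph{Analysis.}
Combining these lemmas with Theorems~\ref{thm:sample}, \ref{thm:const} and~\ref{thm:high} gives our main theorem.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $0<\eps\le1/4$.
\begin{enumerate}
\item[(i)] For all $1\le\kappa\le\infty$, $N(d,\kappa,\eps)=\Theta(\min\{\kappa^{(d-1)/2}/\eps,\ \eps^{-2d/(d+1)}\})$, with constants depending only on $d$.
\item[(ii)] For all $\kappa$, $N(d,\kappa,\eps)=O(d/\eps^2)$. For fixed $\kappa>1$ and $\gamma>0$, $N(d,\kappa,\eps)=\Theta(d/\eps^2)$ whenever $\eps$ is small enough and $d\ge\eps^{-\gamma}$.
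\item[(iii)] For $0<\eta\le1/25$, $\;\Gamma(d,\eta/50,\eps)\lesssim N(d,1+\eta,\eps)\lesssim d^{5/2}\log^2(d/\eps)\,\Gamma(d,25\eta,\eps)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:phase}
Write $L=\ln(1/\eps)$.
\begin{enumerate}
\item[(a)] Let $\kappa_d\in[1,\infty)$. A bound $N(d,\kappa_d,\eps)\le(dL)^{O(1)}/\eps$ holds for all $d$ and $\eps$ if and only if $\kappa_d=1+O(\sqrt{(\log d)/d})$.
\item[(b)] Fix $\alpha>0$, and let $\eps\to0$ with $\ln L=o(\ln d)$ and $\ln d=o(L)$. Then
\[
N(d,1+d^{-\alpha},\eps)=\eps^{-\max\{1,\,2/(1+2\alpha)\}+o(1)} .
\]
\item[(c)] Fix $\kappa>1$, and let $\eps\to0$ with $d/L\to\infty$. Then $N(d,\kappa,\eps)\ge\eps^{-2+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For every $j$ we have $u^j(d/j)^{j/2}\le e^{u^2d/(2e)}$. So (iii) gives sufficiency for large $d$, and (i) covers the finitely many other $d$. For necessity let $u=\min\{\kappa_d-1,1/25\}/50$ and $j=\lfloor u^2d/e\rfloor$. If $j\ge1$, take $\eps=u^j(d/j)^{-j/2}$. Then $L=O(d)$, and the $j$th term of $\Gamma(d,u,\eps)$ is at least $e^{j/2}/\eps$. The assumed bound forces $j=O(\log d)$, which is the claim.

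(b) Write $j=sL/\ln d$, and let $u$ be a constant multiple of $d^{-\alpha}$. For bounded $s$, the logarithm of the $j$th term of $\Gamma$ is
\[
L\cdot\big(\min\{2-2\alpha s,\ 1+(\tfrac12-\alpha)s\}+o(1)\big),
\]
and the available values of $s$ are spaced $o(1)$ apart. Terms with $s>2/\alpha$ are eventually less than $1$. For $\alpha<1/2$ the maximum is attained at $s=2/(1+2\alpha)$, where the minimum above equals $2/(1+2\alpha)$. For $\alpha\ge1/2$ it is attained at $s=0$. The prefactor in (iii) is $\eps^{-o(1)}$.

(c) Let $u=\min\{\kappa-1,1/25\}/50$, and let $j$ be the least positive integer with $(d/j)^j\ge\eps^{-2}$. Since $d/L\to\infty$, this $j$ exists and is $o(L)$. The $j$th term of $\Gamma(d,u,\eps)$ is at least $u^{2j}/\eps^2=\eps^{-2+o(1)}$.
\end{proof}

\end{document}
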